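# Channel coupling in color total variation: sharp stability in Meyer's norm, regularity and staircasing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a texture of small $G$-norm can corrupt the cartoon of a color image. Let $f\in BV\cap L^2$ be an image on a Lipschitz domain of $\mathbb R^d$. Add to it a texture of $G$-norm at most $\varepsilon\lambda$, where $\varepsilon\le 1/2$ and $\lambda$ is the parameter of the Rudin-Osher-Fatemi model with Euclidean coupling of the channels. We prove that, as $\lambda\to0$, the worst error of the cartoon in the $BV$ seminorm is comparable to $\int\min(1,\varepsilon/\kappa^2)\,d|Df|$, with constants depending only on $d$. Here $\kappa$ is the relative distance from the gradient to the matrices of rank one.

We also prove that, for data in $L^p$ with $d<p<\infty$, the cartoon is locally $W^{2,p}$ on an open set outside which its gradient has rank at most one. For locally Lipschitz planar cartoons, the second singular value of the gradient is continuous everywhere. Finally, on compact sets near which $f$ is $C^1$ with gradient of rank at least two, and for small $\lambda$ and $\varepsilon$, flat zones and spurious edges have size at most $Ce^{-c/\varepsilon}$. In the plane, for fixed $\lambda$, this exponential order is attained.

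**Key-words:** Color image decomposition, vectorial total variation, $G$-norm, stability, partial regularity, staircasing.

## 1 Introduction

The model of Rudin, Osher and Fatemi (ROF) [25] splits an image $f$ into a cartoon $u$ and a remainder $f-u$ by minimizing

$$\int_\Omega|Du|+\frac1{2\lambda}\|f-u\|_{L^2}^2. \tag{1}$$

Meyer [20] proposed to measure the remainder with the $G$-norm, which is dual to the total variation and is small on oscillating patterns.

For color images one must choose a norm on the matrix $Du$. Following Bresson and Chan [8], Duval, Aujol and Vese [14] take the Euclidean norm. They develop the corresponding $G$ space and several decomposition models. They remark that summing the variations of the channels gives the same function space, but causes artifacts in practice. This leaves two questions. How far can a texture of small $G$-norm alter the cartoon? And what does the coupling provably change?

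The classical stability results for (1) concern $L^p$ norms [1], Bregman distances [9] or, for gray images, level lines [11]. They do not control the error in the gradient. This is where staircasing appears: smooth ramps break into flat zones separated by edges [18, 22].

The classical regularity results say that $u$ is no worse than $f$. See [10, 24] for gray images, and [12] for the jump set of color images. The partial regularity theory for linear growth requires a positive definite Hessian [5] or a smooth strongly quasiconvex integrand [17]. It does not cover the total variation, whose integrand is affine on every ray.

We show that both questions are governed by the rank of the gradient, that is, by whether the channels share their level lines.

- **Stability.** For every $f\in BV\cap L^2$ and $\varepsilon\le1/2$, we compute the worst $BV$ error caused by textures of $G$-norm at most $\varepsilon\lambda$, in the limit $\lambda\to0$ and up to dimensional constants (Theorem 3.2). It tends to zero with $\varepsilon$ exactly when $Df$ has no part of rank one. For a nonconstant gray image this never happens.
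- **Regularity.** If the total variation has a subgradient in $L^p$ at $u$, with $d<p<\infty$, then $u$ is locally $W^{2,p}$ on an open set which carries all of $Du$ except its rank-one part. If moreover $d=2$ and $u$ is locally Lipschitz, the second singular value of $\nabla u$ is continuous at every point (Theorem 5.2).
- **Staircasing.** Where the clean image is $C^1$ with gradient of rank at least two, staircasing has size at most $Ce^{-c/\varepsilon}$ for small $\lambda$ and $\varepsilon$ (Theorem 5.3). The constants depend on the image. For $d=2$ and fixed $\lambda$ the order is optimal (Proposition 5.4).

All statements concern the continuous models, not their discretizations.

Several of our tools have earlier sources. Combining a weak $L^1$ estimate with positivity is an idea of Allard, used by De Philippis and Rindler [13]; we need a quantitative form of it. Excess decay by comparison with a linear system is the usual scheme of partial regularity [16, 17]. The stopping time is that of John and Nirenberg [19], and the planar cutoff argument follows [6]. Continuity of the gradient up to a degeneracy set appears, for scalar equations, in [26]. A different rigidity property of the color total variation, concerning its extreme points, is studied in [7].

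Section 2 collects the definitions. Section 3 proves the stability law. Section 4 establishes a local regularity criterion, which Section 5 applies to the ROF, OSV and TV-L1 models.

## 2 Definitions and basic properties

### 2.1 Notations

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz open set. Images take values in $\mathbb R^M$. For $M\times d$ matrices, $A:B$ and $|A|$ are the Euclidean product and norm, and $\sigma_1\ge\sigma_2\ge\dots$ are the singular values. For $A\neq0$ we set

$$\hat A=\frac A{|A|},\qquad \kappa(A)=\Big(1-\frac{\sigma_1(A)^2}{|A|^2}\Big)^{1/2}.$$

Thus $\kappa(A)$ is the distance from $\hat A$ to the matrices of rank at most one.

We write $X=BV\cap L^2(\Omega,\mathbb R^M)$, $TV(u)=|Du|(\Omega)$ and $Du=\nabla u\,dx+D^su$. Functions are identified with absolutely continuous measures. The *density* of a measure means that of its absolutely continuous part. Every $u\in X$ has *strict approximations*: smooth $u_k\to u$ in $L^2$ with $TV(u_k)\to TV(u)$. We refer to [3] for standard facts on $BV$.

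We put $\kappa_u=\kappa(dDu/d|Du|)$. By Alberti's rank-one theorem [2], $\kappa_u=0$ holds $|D^su|$-almost everywhere.

An operator $T$ whose Fourier multiplier is homogeneous of degree zero and smooth off the origin is bounded on $L^q$, $1<q<\infty$, and is of weak type $(1,1)$ [27]. Hence, for $0<s<1$,

$$\int_E\min(|T\varphi|,1)\le\int_0^1\min\Big(|E|,\frac{C\|\varphi\|_1}\tau\Big)d\tau\le C_s|E|^{1-s}\|\varphi\|_1^s. \tag{2}$$

### 2.2 The color $G$-norm and calibrations

For $v\in L^2(\Omega,\mathbb R^M)$, let

$$\|v\|_G=\sup\{\langle v,\varphi\rangle:\ \varphi\in X,\ TV(\varphi)\le1\}.$$

This is Meyer's norm [14, Theorem 2.2]. When it is finite, the Hahn-Banach theorem gives a matrix field $g$ with

$$\|g\|_\infty\le\|v\|_G,\qquad \langle v,\varphi\rangle=\int_\Omega g:\nabla\varphi\quad\text{for all }\varphi\in W^{1,1}\cap L^2. \tag{3}$$

Let $\zeta\in L^\infty$ with $\operatorname{div}\zeta\in L^2_{loc}$, and let $w\in BV_{loc}\cap L^2_{loc}$. Anzellotti's pairing [4] is the measure defined, for compactly supported Lipschitz $\eta$, by

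$$\int\eta\,d[\zeta,Dw]=-\int\eta\,w\cdot\operatorname{div}\zeta-\int\zeta:(w\otimes\nabla\eta). \tag{4}$$

Its density is $\zeta:\nabla w$. If $w$ has compact support, mollification gives $|\int w\cdot\operatorname{div}\zeta|\le\|\zeta\|_\infty\int|Dw|$.

**Definition 2.1.** A field $z$ *calibrates* $u\in BV_{loc}\cap L^2_{loc}$ if $|z|\le1$, $\operatorname{div}z\in L^2_{loc}$ and $[z,Du]=|Du|$.

In that case $\nabla u=|\nabla u|\,z$ almost everywhere. Since $TV$ is convex and positively homogeneous on $L^2$, we have $q\in\partial TV(u)$ if and only if $\|q\|_G\le1$ and $\langle q,u\rangle=TV(u)$.

**Lemma 2.2.** *If $q\in\partial TV(u)$, the field $z$ associated with $q$ by (3) calibrates $u$, and $q=-\operatorname{div}z$.*

**Proof:** Let $u_k$ be strict approximations of $u$. The nonnegative functions $|\nabla u_k|-z:\nabla u_k$ have integral $TV(u_k)-\langle q,u_k\rangle\to0$. They converge to $|Du|-[z,Du]$ as distributions. ■

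**Examples:** The minimizers of the following color models, all considered in [14], are calibrated.

- *The ROF model.* We denote the minimizer of (1) by $U_\lambda(f)$. Here $\operatorname{div}z=(u-f)/\lambda$.
- *The OSV model* [23], for $d=2$. The fidelity is $\frac1{2\lambda}\langle f-u,(-\Delta)^{-1}(f-u)\rangle$, with Neumann conditions and $f-u$ of mean zero. Here $\operatorname{div}z=(-\Delta)^{-1}(u-f)/\lambda\in H^1$.
- *The TV-L1 model*, for $d=2$. The fidelity is $\lambda\int|f-u|$, and $|\operatorname{div}z|\le\lambda$.

## 3 Stability of the color cartoon

### 3.1 Presentation

Given a clean image $f\in X$, consider the worst error caused by an added texture,

$$W_\lambda(f,\varepsilon)=\sup\big\{TV\big(U_\lambda(f+v)-f\big):\ v\in L^2,\ \|v\|_G\le\varepsilon\lambda\big\}.$$

We compare it with

$$I(f,\varepsilon)=\int_\Omega\min\Big(1,\frac\varepsilon{\kappa_f^2}\Big)\,d|Df|,$$

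where the integrand is $1$ when $\kappa_f=0$.

For a gray image, $I(f,\varepsilon)=TV(f)$ for every $\varepsilon>0$. If $\kappa_f$ is bounded away from zero, $I$ is of order $\varepsilon$. In general, $I(f,\varepsilon)\to|Df|(\{\kappa_f=0\})$ as $\varepsilon\to0$.

### 3.2 Mathematical study

The Euclidean norm is not strictly convex. When it is tested on gradients, however, it has a modulus of convexity of order $\kappa^2$.

**Proposition 3.1.** *Let $A\ne0$, and let $w\in BV$ have compact support in a ball $B$. Put*

$$e=\frac{|Dw|(B)}{|B|},\qquad F=\frac{|A+Dw|(B)}{|B|}-|A|.$$

*Then, with $c>0$ depending only on $d$,*

$$F\ge c\,\kappa(A)^2\,\frac{e^2}{|A|+e}. \tag{5}$$

**Proof:** Mollification does not increase $F$, and it preserves $e$ in the limit. So we may take $w$ smooth. We may also assume $|A|=|B|=1$ and $\kappa=\kappa(A)>0$. If $e\ge4$, then $F\ge e-2\ge e/2$. Suppose therefore that $e\le4$, and set $Y=F^{1/2}/\kappa$. We must show that $e\le CY$.

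Write $\nabla w=\omega A+N$ with $N:A=0$. Let $\rho=|A+\nabla w|$ and $b=\rho-1-\omega\ge0$. Then

$$\int\omega=0,\qquad\int b=F,\qquad |N|^2=\rho^2-(1+\omega)^2\le2\rho b.$$

Split $N=N'+N''$ according to whether $|\nabla w|\le1$ or not. We have $\rho\le2$ in the first case and $\rho\le2|\nabla w|$ in the second. Therefore

$$\|N'\|_2\le2F^{1/2},\qquad\|N''\|_1\le2(Fe)^{1/2}.$$

After orthogonal changes of coordinates, $A$ is diagonal, with $\sigma_1\ge\sigma_2\ge\kappa/\sqrt d$. The symmetry of the second derivatives of $w_2$ and $w_1$ gives

$$\sigma_2\,\partial_1\omega=\partial_2N_{21}-\partial_1N_{22},\qquad \sigma_1\,\partial_k\omega=\partial_1N_{1k}-\partial_kN_{11}\quad(k\ge2).$$

So $\omega=\sum_k\partial_k\Delta^{-1}\partial_k\omega$ is a sum of $2d$ double Riesz transforms of entries of $N$, with coefficients at most $\sqrt d/\kappa$. We apply the $L^2$ bound to $N'$, and (2) with $s=2/3$ to $N''$:

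$$\int_B\min(|\omega|,1)\le CY+C(Ye^{1/2})^{2/3}.$$

Since $\rho\ge0$, we have $\omega\ge-1-b$. Hence $\omega^-\le\min(|\omega|,1)+b$. Since $\omega$ has mean zero, $\int|\omega|=2\int\omega^-$. Thus

$$e\le\|\omega\|_1+\|N\|_1\le C\big(F+Y+Y^{2/3}e^{1/3}\big).$$

Finally $F\le e\le4$ gives $F\le2Y$, and Young's inequality yields $e\le CY$. ■

**Theorem 3.2 (Stability law).** *There are $c,C>0$, depending only on $d$, such that for all $M\ge1$, $f\in X$ and $0<\varepsilon\le1/2$,*

$$c\,I(f,\varepsilon)\le\liminf_{\lambda\to0}W_\lambda(f,\varepsilon)\le\limsup_{\lambda\to0}W_\lambda(f,\varepsilon)\le C\,I(f,\varepsilon).$$

**Proof:** Let $\|v\|_G\le\varepsilon\lambda$. The cartoon $u=U_\lambda(f+v)$ minimizes

$$E(u)=TV(u)+\frac1{2\lambda}\|u-f\|_2^2-\frac1\lambda\langle v,u-f\rangle.$$

From $E(u)\le E(f)$ we get

$$TV(u)\le3\,TV(f),\qquad\|u-f\|_2^2\le3\lambda\,TV(f). \tag{6}$$

(i) *Upper bound.* Take $\lambda_n\to0$, admissible textures $v_n$, and the corresponding cartoons $u_n$. Put $w_n=u_n-f$. Along a subsequence, $|Du_n|\rightharpoonup m$ and $|Dw_n|\rightharpoonup\nu$ as measures on $\bar\Omega$. It suffices to bound $\nu(\bar\Omega)$.

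Let $\eta\in C^\infty(\mathbb R^d,[0,1])$. Replacing $u_n$ by $u_n-\eta w_n$ does not increase the quadratic term of $E$. Minimality therefore gives

$$\int\eta\,d|Du_n|\le\int\eta\,d|Df|+\varepsilon\int\eta\,d|Dw_n|+2\int|w_n||\nabla\eta|.$$

In the limit,

$$m\le|Df|+\varepsilon\nu. \tag{7}$$

Since also $\nu\le m+|Df|$, we obtain $\nu\le4|Df|$.

Let $m(x)$ and $\nu(x)$ denote the densities. Take a Lebesgue point $x$ of the measures $Df$, $m$ and $\nu$ at which $A=\nabla f(x)\ne0$. Apply (5) to $\chi w_n$, where $\chi\in C_c^\infty(B_r(x),[0,1])$, and use

$$|A+D(\chi w_n)|\le(1-\chi)|A|+\chi|Du_n|+\chi|Df-A|+|w_n||\nabla\chi|.$$

Let $n\to\infty$, then $\chi\uparrow1$ on $B_r(x)$, then $r\to0$. With (7), this gives

$$c\,\kappa(A)^2\frac{\nu(x)^2}{|A|+\nu(x)}\le m(x)-|A|\le\varepsilon\,\nu(x).$$

As $\nu(x)\le4|A|$, it follows that $\nu(x)\le C|A|\min(1,\varepsilon/\kappa(A)^2)$. The singular part of $\nu$ is at most $4|D^sf|$, and $\kappa_f=0$ on that part. Hence $\nu(\bar\Omega)\le C\,I(f,\varepsilon)$.

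(ii) *Lower bound.* Write $I=I(f,\varepsilon)$ and $H(A)=|A|\min(1,\varepsilon/\kappa(A)^2)$, with $H(0)=0$. For $A\neq0$, let $\sigma_1\,a\otimes n$ be the leading term of its singular value decomposition, and set

$$\Xi=\tfrac1{32}\min(1,\varepsilon/\kappa^2)\,\sigma_1\,a\otimes n.$$

The function $\tau\mapsto(\tau^2+\kappa^2|A|^2)^{1/2}$ has second derivative at most $8\kappa^2/|A|$ for $\tau\ge\sigma_1/2$. Consequently

$$\frac{|A+\Xi|+|A-\Xi|}2-|A|\le\frac{4\kappa^2|\Xi|^2}{|A|}\le\frac\varepsilon8|\Xi|,\qquad|\Xi|\ge\frac{H(A)}{32\sqrt d}.$$

Let $f_k$ be strict approximations of $f$. The function $H$ is continuous and positively homogeneous, so $\int H(\nabla f_k)\to I$ by Reshetnyak's continuity theorem [3, Theorem 2.39].

Choose finitely many disjoint cubes which carry all but $1/k$ of $\int|\nabla f_k|$, and on each of which $\nabla f_k$ is within $1/k$ of a constant $A$. On each cube with $A\ne0$, take a sawtooth function of $x\cdot n$ with gradients $\pm\Xi$ in equal proportions, and cut it off near the boundary. With thin enough boundary layers and small enough periods, these form a Lipschitz map $\varphi_k$ such that $\|\varphi_k\|_2\to0$ and

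$$TV(\varphi_k)\ge\frac I{32\sqrt d}-o(1),\qquad TV(f_k+\varphi_k)\le TV(f)+\frac\varepsilon8TV(\varphi_k)+o(1).$$

One of the two maps $f_k-f$ and $f_k+\varphi_k-f$ has total variation at least $TV(\varphi_k)/2$. Call it $\psi_k$. Then $\psi_k\to0$ in $L^2$, and

$$TV(\psi_k)\ge\frac I{64\sqrt d}-o(1),\qquad TV(f+\psi_k)\le TV(f)+\frac\varepsilon4TV(\psi_k)+o(1).$$

Given $\lambda$, choose $k\ge1/\lambda$ with $\|\psi_k\|_2\le\lambda$. Choose a field $\xi\in C_c^1(\Omega)$ with $|\xi|\le1$ and $\langle\operatorname{div}\xi,\psi_k\rangle\ge\frac34TV(\psi_k)$. The texture $v=\varepsilon\lambda\operatorname{div}\xi$ is admissible, and its cartoon $u$ satisfies

$$TV(u)-\varepsilon\,TV(u-f)\le E(u)\le E(f+\psi_k)\le TV(f)-\frac\varepsilon2TV(\psi_k)+o(1).$$

By (6) and lower semicontinuity, $TV(u)\ge TV(f)-o(1)$. Hence $TV(u-f)\ge I/(128\sqrt d)-o(1)$. ■

**Remark:** Inequality (7) holds with $\varepsilon=0$ for any sequence $u_n\to f$ in $L^1$ with $TV(u_n)\to TV(f)$. If $Df$ has no rank-one part, step (i) then gives $TV(u_n-f)\to0$, whatever the model which produced $u_n$.

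## 4 A local regularity criterion

We now pass from integral to pointwise information. In this section $M\ge2$, and constants may depend on $d$, $M$ and the compact set of matrices under consideration. For a ball or a cube $B$ we write

$$A(B)=\frac{Du(B)}{|B|},\qquad e(B)=\frac{|Du-A(B)|(B)}{|B|}.$$

### 4.1 Comparison with a linear system

Put $d'=d/(d-1)$ and $s=1-1/(4d)$. Define $\gamma>0$ by $1+\gamma=s(1+d')/2$.

**Lemma 4.1.** *Let $\mathcal K$ be a compact set of matrices of rank at least two. There are $\delta_1,C_1>0$ with the following property. Let $z$ calibrate $u\in BV\cap L^2(B_1)$, let $\ell$ be affine with gradient $A\in\mathcal K$, and put $w=u-\ell$. Assume that, for a constant $\mu\ge0$,*

$$\operatorname{div}z=\mu w+k+\operatorname{div}g,\qquad\delta:=\mu+\|k\|_d+\|g\|_\infty\le\delta_1.$$

*(a) If $b:=\|w\|_1\le\delta_1$, then $|Dw|(B_{1/4})\le C_1(b+\delta)^{1/3}$.*

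*(b) If $\int w=0$ and $e:=|Dw|(B_1)/|B_1|\le\delta_1$, then every ball $B\subset B_{1/4}$ of radius $\theta$ satisfies*

$$e(B)\le C_1\theta e+C_1\theta^{-d}(\delta+e^{1+\gamma}).$$

**Proof:** In case (b), Poincaré's inequality gives $b\le Ce$. So we may assume $b\le1$ in both cases.

*Step 1: energy estimate.* Consider the nonnegative measure

$$\mathcal E=[z-\hat A,Dw]=(|Du|-\hat A:Du)+|A|(1-\hat A:z).$$

Its density is $(|\nabla u|+|A|)(1-\hat A:z)$, and

$$\mathcal E\ge\tfrac12|A||z-\hat A|^2,\qquad\hat A:Du\ge-\mathcal E,\qquad|Dw|\le\mathcal E+2|A|+\hat A:Dw. \tag{8}$$

Fix $\eta\in C_c^\infty(B_1,[0,1])$ equal to $1$ on $B_{3/4}$, and let $m=\int\eta^2d|Dw|$. By (4),

$$\int\eta^2d\mathcal E=-\int\eta^2w\cdot\operatorname{div}z-2\int\eta\,(z-\hat A):(w\otimes\nabla\eta).$$

The first term on the right is at most $C\delta(m+b)$, by the sign of $\mu$ and Sobolev's inequality. The second integrand is bounded both by $C|w|$ and by $\frac14|A|\eta^2|z-\hat A|^2+C|w|^2$. Hence

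$$\int\eta^2d\mathcal E\le C\int\min(|w|,|w|^2)+C\delta(m+b).$$

By (8), $m\le\int\eta^2d\mathcal E+C$. Thus $m\le C$ if $\delta_1$ is small. In case (b) we also have $m\le Ce$ and $\int\min(|w|,|w|^2)\le\int|w|^{d'}\le Ce^{d'}$. We conclude that

$$\mathcal E(B_{3/4})\le C(b+\delta)\ \text{ in case (a)},\qquad\mathcal E(B_{3/4})\le C(e+\delta)^{d'}\ \text{ in case (b)}.$$

*Step 2: linearization.* Let $P$ be the orthogonal projection onto $\hat A^\perp$, and set

$$R=P\,Dw-|A|(z-\hat A).$$

The singular part of $R$ is $PD^su$, and its density is

$$(|\nabla u|-|A|)\,Pz+|A|(1-\hat A:z)\hat A.$$

We have $|P\zeta|^2\le2(1-\hat A:\zeta)$ whenever $|\zeta|\le1$. Also $\big||\nabla u|-|A|\big|^2\le|\nabla w|\,(|\nabla u|+|A|)$. By Cauchy-Schwarz,

$$|R|(B_{3/4})\le\big(2m\,\mathcal E(B_{3/4})\big)^{1/2}+\mathcal E(B_{3/4}).$$

So $\varrho:=(|R|+\mathcal E)(B_{3/4})$ satisfies

$$\varrho\le C(b+\delta)^{1/2}\ \text{ in case (a)},\qquad\varrho\le C(e+\delta)^{(1+d')/2}\ \text{ in case (b)}. \tag{9}$$

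Fix $q\in(1,d')$. Adding to $g$ the gradient of the Newtonian potential of $(\mu w+k)1_{B_1}$, we get $\operatorname{div}z=\operatorname{div}\tilde g$ with $\|\tilde g\|_{L^q(B_1)}\le C\delta$. Therefore

$$\mathcal Lw:=\operatorname{div}(P\,Dw)=\operatorname{div}(R+|A|\tilde g).$$

*Step 3: the linear system.* The symbol of $-\mathcal L$ is

$$|\xi|^2\mathrm{Id}-\hat A\xi\otimes\hat A\xi\ \ge\ \kappa(A)^2|\xi|^2\,\mathrm{Id}.$$

So $\mathcal L$ is elliptic, uniformly for $A\in\mathcal K$. Let $S$ be the restriction of $R+|A|\tilde g$ to $B_{3/4}$. Convolving $S$ with the gradient of the fundamental matrix, which is homogeneous of degree $1-d$, we obtain $\varphi$ with

$$\mathcal L\varphi=\operatorname{div}S,\qquad\|\varphi\|_{L^1(B_1)}\le C(\delta+\varrho).$$

The map $\bar w=w-\varphi$ solves $\mathcal L\bar w=0$ in $B_{3/4}$. Interior estimates give

$$\|\bar w\|_{C^2(B_{1/2})}\le C(b+\delta+\varrho)\le C. \tag{10}$$

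In particular $\varphi\in BV(B_{1/2})$.

We have $D\varphi=TS$, with $T$ as in (2). Mollify $S$, and apply (2) to the part coming from $R$ and the $L^q$ bound to the other part. The mollifications of $D\varphi$ converge to $\nabla\varphi$ almost everywhere in $B_{1/2}$. Fatou's lemma yields

$$\int_{B_{1/2}}\min(|\nabla\varphi|,1)\le C\tau,\qquad\tau:=\delta+\varrho^s.$$

*Step 4: removing the truncation.* We have $PD\varphi=R+Y$, where $Y=|A|(z-\hat A)-P\nabla\bar w$ is bounded on $B_{1/2}$. Comparing densities gives $|Y|\le C\min(|\nabla\varphi|,1)+|R|$. Hence $|PD\varphi|(B_{1/2})\le C\tau$.

The remaining component $\omega=\hat A:D\varphi$ satisfies $\omega\ge-\mathcal E-C$, by (8) and (10). Thus $\omega^-\le\mathcal E+C\min(|\nabla\varphi|,1)$. For $\chi\in C_c^\infty(B_{1/2},[0,1])$ equal to $1$ on $B_{1/4}$,

$$\int\chi\,d|\omega|=-\int\hat A:(\varphi\otimes\nabla\chi)+2\int\chi\,d\omega^-\le C\tau.$$

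We have proved $|D\varphi|(B_{1/4})\le C\tau$. Together with (9) and (10), this gives (a). It also gives (b), because

$$e(B)\le C\theta\|\bar w\|_{C^2(B_{1/2})}+C\theta^{-d}|D\varphi|(B_{1/4}).\qquad■$$

### 4.2 Iteration over scales

To measure the deviation of $Du$ from a matrix field $\Phi$ on a set $K$, we use

$$\mathcal S_t(u,\Phi;K)=\int_{K\cap\{|\nabla u-\Phi|>t\}}(1+|\nabla u|)\,dx+|D^su|(K).$$

If $t<\inf_K|\Phi|$, this bounds both the volume of the flat zones of $u$ in $K$ and the mass of its edges there. Let $Q_0$ be the half-open cube of side $1/(32\sqrt d)$ centered at $0$.

**Proposition 4.2.** *Let $\mathcal K_0$ be a compact set of matrices of rank at least two. Let $t>0$, $d<p<\infty$ and $\beta=1-d/p$. There are $\delta_0,c,C>0$ with the following property. Let $z$ calibrate $u\in BV\cap L^2(B_1)$, and let $\ell$ be affine with gradient $A\in\mathcal K_0$. Assume*

$$\operatorname{div}z=\mu(u-\ell)+h+\operatorname{div}g,\qquad\|g\|_\infty\le\varepsilon,$$

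*where the four numbers $\mu\ge0$, $\varepsilon>0$, $\|u-\ell\|_1$ and $\|h\|_p$ are at most $\delta_0$. Then:*

*(i) $\mathcal S_t(u,A;Q_0)\le Ce^{-c/\varepsilon}$.*

*(ii) If moreover $\varepsilon\log(2+\|\operatorname{div}g\|_p/\varepsilon)\le\delta_0$, for instance if $g=0$, then $u\in C^{1,\beta}(Q_0)$ and $|\nabla u-A|\le t$ on $Q_0$.*

**Proof:** Decrease $t$ so that the closed $t$-neighborhood $\mathcal K$ of $\mathcal K_0$ contains only matrices of rank at least two. Fix $\theta\le1/8$, the inverse of an integer, with $C_1\theta\le\theta^\beta/4$. The number $\delta_0$ is chosen last.

*Chains of balls.* A chain is a sequence of balls $B^j$ of radii $r_j=\theta^j/8$, with $B^0\subset B_{1/4}$ and $B^{j+1}$ contained in the concentric ball $\frac14B^j$. Write $A_j=A(B^j)$ and $e_j=e(B^j)$. With $\Lambda=\|\operatorname{div}g\|_p\in[0,\infty]$, let

$$a_j=\delta_0^{1/3}\theta^{j\beta}+\min(\varepsilon,\theta^{j\beta}\Lambda).$$

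We claim that, for some constant $C_2$,

$$\text{if }|A_j-A|\le t\text{ for all }j<n,\quad\text{then }e_j\le C_2a_j\text{ for all }j\le n. \tag{11}$$

Lemma 4.1(a) gives

$$|Du-A|(B_{1/4})\le C\delta_0^{1/3}, \tag{12}$$

which settles $j=0$. Suppose the bound holds up to an index $j<n$. For $\delta_0$ small, $e_0,\dots,e_j\le1$.

Let $\ell_j$ be the affine map with gradient $A_j$ and the same mean as $u$ on $B^j$. By Poincaré's inequality, the means of $u-\ell$ on $B^i$ and $B^{i+1}$ differ by at most $Cr_i$ for $i<j$. Hence $|\ell_j-\ell|\le C$ on $B^j$, with $C$ independent of $C_2$.

Rescale $B^j$ to the unit ball, dividing $u$ by $r_j$. This multiplies $\mu$ by $r_j^2$, and it preserves gradients, $\|g\|_\infty$ and $\|k\|_d$. We take $k=\mu(\ell_j-\ell)+h$, and we may either keep $\operatorname{div}g$ separate or include it in $k$. The better choice gives $\delta\le Ca_j$. For $\delta_0$ small, Lemma 4.1(b) yields

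$$e_{j+1}\le\tfrac12\theta^\beta e_j+Ca_j.$$

Since $a_{j+1}\ge\theta^\beta a_j$, the claim follows once $C_2\ge2C\theta^{-\beta}$.

*Proof of (ii).* Take concentric chains centered at $x\in B_{1/8}$. We have $|A_{j+1}-A_j|\le\theta^{-d}e_j$ and

$$\sum_ja_j\le C\delta_0^{1/3}+C\varepsilon\log(2+\Lambda/\varepsilon)\le C\delta_0^{1/3}.$$

By (11), (12) and induction, $|A_j-A|\le t$ for all $j$. Thus $|Du|(B_r(x))\le Cr^d$ and $e(B_r(x))\le C(1+\Lambda)r^\beta$ for $r\le1/8$. So $Du$ is a bounded function on $B_{1/8}$. It is $C^{0,\beta}$ on $Q_0$ by Campanato's criterion, and $\nabla u(x)=\lim A_j$.

*Proof of (i).* Subdivide $Q_0$ repeatedly into $\theta^{-d}$ equal half-open cubes. Associate with each cube the concentric ball whose radius is $4\sqrt d$ times its side. The balls of a cube and of its ancestors form a chain.

Call $Q$ *good* if $|A(Q')-A|\le t/2$ for $Q'=Q$ and for all its ancestors. For a cube $Q$ of generation $j$ with ball $B^j$, we have $e(Q)+|A(Q)-A_j|\le Ce_j$. By induction along the ancestors, (11) therefore applies to good cubes and gives

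$$e(Q)\le C_3a_j\quad\text{for every good cube of generation }j.$$

Let $n$ be the least integer with $\theta^{n\beta}\le\varepsilon$. The sum $\sum_{j<n}a_j\le C(\delta_0^{1/3}+\varepsilon\log\frac1\varepsilon)$ is small. With (12), it follows by induction that all cubes of generation at most $n$ satisfy $|A(Q)-A|\le t/4$. Good cubes of generation at least $n$ satisfy $e(Q)\le\alpha/2$, where $\alpha=4C_3\varepsilon$.

In such a cube $Q$, select the maximal descendants $Q'$ with $|Du-A(Q)|(Q')>\alpha|Q'|$. They have three properties.

- Their total volume is at most $|Q|/2$.
- By maximality, $|A(Q'')-A(Q)|\le\theta^{-d}\alpha$ for every cube $Q''$ between $Q'$ and $Q$, including $Q'$.
- On the rest of $Q$ we have $|Du-A(Q)|\le\alpha\,dx$, because no cube meeting this set satisfies the selection inequality.

Let $\mathcal F_0$ be the family of cubes of generation $n$. Let $\mathcal F_{i+1}$ be the family of cubes selected in those of $\mathcal F_i$. These cubes remain good for $i\le J=\lfloor t\theta^d/(4\alpha)\rfloor$.

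The union $Z$ of $\mathcal F_J$ satisfies $|Z|\le2^{-J}|Q_0|$. Since its cubes are good, $|Du|(Z)\le C|Z|$. On $Q_0\setminus Z$, the measure $Du$ is absolutely continuous and $|\nabla u-A|\le t$. This proves (i). ■

## 5 Applications to color decomposition models

### 5.1 Structure of color cartoons

Let $\Omega_2(u)$ be the largest open set on which $u$ is $C^1$ with gradient of rank at least two. To describe its boundary in the plane, we need a Liouville property.

**Lemma 5.1.** *Let $V:\mathbb R^2\to\mathbb R^M$ be Lipschitz and calibrated by a divergence-free field $Z$. If $\nabla V$ has rank two on a set of positive measure, then $V$ is affine.*

**Proof:** Fix a unit vector $n$ and $H>0$. Write $\Delta_\tau F=F(\cdot+\tau n)-F$ and $\rho=|\nabla V|$. Consider the bounded function

$$\Psi=\rho\int_{-H}^H|\Delta_\tau Z|^2d\tau.$$

Since $\nabla V=\rho Z$, with $|Z|=1$ where $\rho>0$, we have $\Delta_\tau Z:\Delta_\tau\nabla V\ge\frac12\rho|\Delta_\tau Z|^2$. Testing $\operatorname{div}\Delta_\tau Z=0$ with $\eta^2\Delta_\tau V$ gives

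$$\int\eta^2\rho\,|\Delta_\tau Z|^2\le4\int\eta|\nabla\eta|\,|\Delta_\tau Z|\,|\Delta_\tau V|.$$

Bound $|\Delta_\tau V(x)|$ by the integral of $\rho$ over the segment from $x$ to $x+\tau n$. At a point $y=x+\tau'n$ of that segment, use

$$|\Delta_\tau Z(x)|\le|\Delta_{\tau-\tau'}Z(y)|+|\Delta_{-\tau'}Z(y)|.$$

Integrating in $\tau$ and applying Cauchy-Schwarz, we get

$$\int\eta^2\Psi\le C\int\Psi(y)^{1/2}\sup_{B_H(y)}(\eta|\nabla\eta|)\,dy.$$

For $L\ge H$, take $\eta=1$ on $B_{2L}$ and $\eta=0$ outside $B_{3L}$, with $|\nabla\eta|\le1/L$. The supremum vanishes outside $\mathcal A=B_{4L}\setminus B_L$, and it is at most $(\eta(y)+H/L)/L$. Therefore

$$\int\eta^2\Psi\le C\Big(\int_{\mathcal A}\eta^2\Psi\Big)^{1/2}+\frac CL\Big(\int_{\mathcal A}\Psi\Big)^{1/2}.$$

The last term is bounded independently of $L$, so $\Psi\in L^1(\mathbb R^2)$. The right side then tends to $0$ as $L\to\infty$. Hence $\Psi=0$.

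As $n$ and $H$ are arbitrary and $\rho\not\equiv0$, the field $Z$ is constant. By assumption its columns $Z_1,Z_2$ are independent. The identity $\partial_1\rho\,Z_2=\partial_2\rho\,Z_1$ shows that $\rho$ is constant. ■

**Theorem 5.2 (Regularity or rank one).** *Let $z$ calibrate $u$ on an open set $O\subset\mathbb R^d$. Assume $\operatorname{div}z=\mu u+h$, with a constant $\mu\ge0$ and $h\in L^p_{loc}(O)$, $d<p<\infty$. Then:*

*(i) $\kappa_u=0$ holds $|Du|$-almost everywhere outside $\Omega_2(u)$.*

*(ii) $u\in W^{2,p}_{loc}(\Omega_2(u))$.*

*(iii) If $d=2$ and $u$ is locally Lipschitz, the function equal to $\sigma_2(\nabla u)$ on $\Omega_2(u)$ and to $0$ elsewhere is continuous on $O$.*

The assumption holds for the ROF model when $f\in L^p$. In the plane, it holds for the OSV and TV-L1 models for every $f\in L^2$.

**Proof:** (i) At almost every $x$ there is an affine map $\ell$, with gradient $\nabla u(x)$, such that $(u-\ell)(x+r\,\cdot)/r\to0$ in $L^1(B_1)$ [3, Theorem 3.83]. The rescaled equation has the form required in Proposition 4.2, with coefficient $\mu r^2$, with $g=0$, and with source $r(\mu\ell+h)(x+r\,\cdot)$. The $L^p$ norm of this source is $O(r^\beta)$.

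If $\nabla u(x)$ has rank at least two, Proposition 4.2(ii) with $t<\sigma_2(\nabla u(x))$ gives $x\in\Omega_2(u)$. The singular part of $Du$ has rank one by [2].

(ii) On $\Omega_2(u)$ we have $\operatorname{div}(\nabla u/|\nabla u|)\in L^p_{loc}$. The difference quotients of $u$ are locally uniformly bounded. They solve linear systems in divergence form, whose right sides are divergences of fields bounded in $L^p_{loc}$. The coefficients are equicontinuous, and they satisfy the Legendre-Hadamard condition by Step 3 of Lemma 4.1. The interior $W^{1,p}$ estimate for such systems [16, 21] gives (ii).

(iii) Suppose the contrary. Then there are points $x_n\in\Omega_2(u)$ converging to some $x\in O\setminus\Omega_2(u)$, with $\nabla u(x_n)\to A$ and $\sigma_2(A)=2a>0$.

Let $r_n$ be the largest radius such that $B_{r_n}(x_n)\subset\Omega_2(u)$ and $|\nabla u-\nabla u(x_n)|\le a$ on this ball. Then $0<r_n\le|x_n-x|$. Along a subsequence, the maps

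$$u_n(y)=\frac{u(x_n+r_ny)-u(x_n)}{r_n}$$

converge locally uniformly to a Lipschitz map $V$ on $\mathbb R^2$. Their calibrations converge weakly-$*$ to a field $Z$, and the divergences of these calibrations tend to $0$ in $L^p_{loc}$.

By (4) and lower semicontinuity, $|\nabla V|\le Z:\nabla V$. So $Z$ calibrates $V$. On $B_1$ we have $|\nabla V-A|\le a$. By Lemma 5.1, $V$ is affine, with gradient $A'$ satisfying $\sigma_2(A')\ge a$.

Apply Proposition 4.2(ii) on a large fixed ball. For large $n$, the map $u_n$ is $C^1$ on $B_2$, with $|\nabla u_n-A'|\le a/2$ there. This contradicts the maximality of $r_n$. ■

**Remark:** Part (iii) applies to $U_\lambda(f)$ when $\Omega$ is a rectangle and $f$ is Lipschitz. This follows from Bernstein's argument (compare [15, 24]). Reflect $f$ to a torus and mollify it. Replace $|\xi|$ by $(\delta^2+|\xi|^2)^{1/2}+\delta|\xi|^2$, so that the minimizer is smooth [21]. Differentiating its equation gives

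$$|\nabla u|^2-\nabla u:\nabla f\le\operatorname{div}(b\,\nabla|\nabla u|^2),$$

with a positive definite matrix field $b$. At a maximum of $|\nabla u|$ this yields $\|\nabla u\|_\infty\le\|\nabla f\|_\infty$. The bound passes to the limit.

### 5.2 Staircasing in the color ROF model

**Theorem 5.3.** *Let $f\in L^2(\Omega,\mathbb R^M)$, let $K\subset\Omega$ be compact, and let $t>0$ and $d<p<\infty$. Consider either of the following situations.*

*(a) $f$ is $C^1$ near $K$, and $\Phi=\nabla f$ has rank at least two on $K$. The parameter $\lambda$ ranges over $(0,\lambda_0]$, for a sufficiently small $\lambda_0>0$.*

*(b) $\lambda>0$ is fixed, $f$ is in $L^p$ near $K$, $K\subset\Omega_2(U_\lambda(f))$, and $\Phi=\nabla U_\lambda(f)$.*

*There are $c,C>0$, independent of $\lambda$ in case (a), such that whenever $0<\varepsilon\le c$ and $\|v\|_G\le\varepsilon\lambda$, the cartoon $u=U_\lambda(f+v)$ satisfies*

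$$\mathcal S_t(u,\Phi;K)\le Ce^{-c/\varepsilon}.$$

*If in addition $\varepsilon\log\big(2+\|v\|_p/(\varepsilon\lambda)\big)\le c$, then $u$ is $C^1$ near $K$ and $|\nabla u-\Phi|\le t$ on $K$.*

**Proof:** By (3), $\operatorname{div}z=(u-f)/\lambda+\operatorname{div}g$, where $\|g\|_\infty\le\varepsilon$ and $\operatorname{div}g=-v/\lambda$. Take $\delta_0$ from Proposition 4.2, for $\mathcal K_0=\Phi(K)$ and $t/2$.

For $x_0\in K$, let $\ell$ be the tangent affine map at $x_0$ of $f$ in case (a), and of $u_0=U_\lambda(f)$ in case (b). Put $A=\Phi(x_0)$ and $w(y)=(u-\ell)(x_0+ry)/r$. In the variable $y$,

$$\operatorname{div}z=\mu w+h+\operatorname{div}g,\qquad\mu=\frac{r^2}\lambda,\qquad h(y)=\frac r\lambda(\ell-f)(x_0+ry).$$

It suffices to make $\mu$, $\|h\|_{L^p(B_1)}$ and $\|w\|_{L^1(B_1)}$ at most $\delta_0$, for a small $r$ independent of $x_0$. Indeed, $K$ is covered by the interiors of $O(r^{-d})$ cubes $x_0+rQ_0$, on each of which $|\Phi-A|\le t/2$. Each cube contributes at most $Cr^de^{-c/\varepsilon}$. For $r\le1$, the rescaled $\operatorname{div}g$ has $L^p$ norm at most $\|v\|_p/\lambda$, which gives the last assertion.

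*Case (a).* Choose $r=(\delta_0\lambda)^{1/2}$, so that $\mu=\delta_0$. As $\lambda\to0$, $h\to0$ uniformly on each ball $B_L$, uniformly in $x_0$. For $L\ge2$ and $a>0$, set

$$\eta=(e^{-a|y|}-e^{-aL})_+^2,\qquad\text{so that}\qquad|\nabla\eta|^2\le8a^2\eta\,(\eta+e^{-2aL}).$$

Define $\mathcal E$ as in Lemma 4.1. By (4) and (8),

$$(1-\varepsilon)\int\eta\,d\mathcal E+\mu\int\eta|w|^2\le\int\eta|w||h|+2\varepsilon|A|\int\eta+\int(|z-\hat A|+2\varepsilon)|w||\nabla\eta|.$$

On $B_L$, the last integrand is at most

$$\frac\mu4\eta|w|^2+\frac{16a^2}\mu\big(|z-\hat A|^2+4\varepsilon^2\big)(\eta+e^{-2aL}).$$

Fix $a$ with $16a^2/\mu\le\frac14\min_K|\Phi|$. For $\varepsilon\le1/2$, the term in $\eta|z-\hat A|^2$ is absorbed by $\mathcal E$. We obtain, with $C$ independent of $L$,

$$\int_{B_1}|w|^2\le C\Big(\sup_{B_L}|h|^2+\varepsilon+L^de^{-2aL}\Big).$$

It remains to choose $L$ large, and then $\lambda_0$ and $c$ small.

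*Case (b).* Fix $r$ so small that $\mu$, $\|h\|_p$ and $\|(u_0-\ell)(x_0+r\,\cdot)/r\|_1$ are at most $\delta_0/2$. We have

$$\lambda\,TV(u)=\langle f+v-u,u\rangle\le\tfrac14\|f\|_2^2+\varepsilon\lambda\,TV(u),$$

so $TV(u)$ is bounded. Monotonicity of $\partial TV$ gives $\|u-u_0\|_2^2\le\langle v,u-u_0\rangle\le C\varepsilon$. Hence $\|w\|_{L^1(B_1)}\le\delta_0$ when $c$ is small. ■

In the plane, both the exponential and the logarithm have the right order, near every point of rank two.

**Proposition 5.4 (Optimality).** *Let $d=2$, $\lambda>0$, $f\in L^2$ and $x_0\in\Omega_2(U_\lambda(f))$. Assume that $f$ is in $L^p$ near $x_0$, with $2<p<\infty$. There is $C$ such that, for all small $\varepsilon$, some texture $v$ satisfies*

$$\|v\|_G\le C\varepsilon,\qquad\|v\|_p\le e^{C/\varepsilon},$$

*and $U_\lambda(f+v)$ is constant on an open subset of $B_\varepsilon(x_0)$ of area at least $e^{-C/\varepsilon}$.*

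**Proof:** Let $u_0=U_\lambda(f)$, with calibration $z_0$ given by Lemma 2.2. We may assume $x_0=0$ and $u_0(0)=0$. Put $A=\nabla u_0(0)$, $r=\varepsilon^{1/\beta}$ and $r_1=re^{-1/\varepsilon}$. By Theorem 5.2(ii),

$$\|\nabla u_0-A\|_{L^\infty(B_{2r})}+\|\nabla^2u_0\|_{L^2(B_{2r})}\le C\varepsilon.$$

We build a pair $(u,z)$ which equals $(u_0,z_0)$ outside $B_{2r}$.

- On $B_{2r}\setminus B_r$, interpolate between $u_0$ and $Ax$ with a smooth cutoff. The two bounds above then hold for $u$ on this annulus.
- On $B_r$, set $u(x)=\tilde A(\varepsilon\log(r/|x|))\,x$. Here $\tilde A$ is a fixed smooth path of nonzero matrices, equal to $A$ on $(-\infty,0]$ and to $e_1\otimes e_2$ on $[1,\infty)$. Then $|\nabla u-\tilde A|\le C\varepsilon$ and $|\nabla^2u|\le C\varepsilon/|x|$. On $B_{r_1}$ we have $u=x_2e_1$.

On $B_{2r}$ we take $z=\nabla u/|\nabla u|$.

We now insert a flat zone. Let $b(y_1)=\varepsilon(1-y_1^2)^2$. The square $(-1,1)^2$ is foliated by the curves

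$$y_2=\tau\,b(y_1)\quad(|\tau|<1),\qquad y_2=\pm\big(\tau+(1-\tau)b(y_1)\big)\quad(0\le\tau<1).$$

Let $V=0$ on the first family and $V=\pm\tau$ on the second. Let $N$ be the upward unit normal to the curves. Then $V$ is Lipschitz, $V=y_2$ on the boundary, and $\nabla V=|\nabla V|N$. The field $N$ is locally Lipschitz and extends continuously by $e_2$ outside the square. Its divergence is, up to sign, the curvature of the curves, which is $O(\varepsilon)$. On the square $(-r_1/2,r_1/2)^2$, redefine

$$u(x)=\frac{r_1}2V(2x/r_1)\,e_1,\qquad z(x)=e_1\otimes N(2x/r_1).$$

Now $u$ is constant on an open set of area at least $c\,\varepsilon r_1^2\ge e^{-C/\varepsilon}$.

Since $|z|\le1$ and $z-z_0$ has compact support, $\|\operatorname{div}z\|_G\le1$. Integration by parts gives

$$\langle-\operatorname{div}z,u\rangle-\langle-\operatorname{div}z_0,u_0\rangle=\int_{B_{2r}}(z:\nabla u-z_0:\nabla u_0)=TV(u)-TV(u_0).$$

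So $-\operatorname{div}z\in\partial TV(u)$. Let $k=\operatorname{div}(z-z_0)$, let $\bar c$ be the mean of $u-u_0$, and put

$$v=u-u_0-\bar c-\lambda k.$$

Then $U_\lambda(f+v)=u-\bar c$.

It remains to estimate $v$. We have $\|u-u_0\|_\infty\le C\varepsilon$. The function $k$ has mean zero, is supported in $\bar B_{2r}$, and satisfies

$$|k|\le\frac{C\varepsilon}{\max(|x|,r_1)}+k_1,\qquad\|k_1\|_2\le C\varepsilon,\qquad\|k_1\|_p\le C.$$

This proves the $L^p$ bound. For $\varphi$ of mean zero, the Sobolev-Poincaré inequality and the identity $1/|x|=\operatorname{div}(x/|x|)$ give

$$\|\varphi\|_2+\int_{B_{2r}}\frac{|\varphi|}{|x|}\le C\,TV(\varphi).$$

Hence $\|v\|_G\le C\varepsilon$. ■

**Remark:** Without coupling, arbitrarily small textures cause complete staircasing. The uncoupled model acts channel by channel, so take $M=1$. Let $u_0=U_\lambda(f)$, $q=(f-u_0)/\lambda$ and $u_\tau=\lfloor nu_0+\tau\rfloor/n$.

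We have $\int_0^1u_\tau\,d\tau=u_0$, and $\int_0^1TV(u_\tau)\,d\tau\le TV(u_0)$ by the coarea formula. So the nonnegative quantity $TV(u_\tau)-\langle q,u_\tau\rangle$ vanishes for almost every $\tau$. Up to an additive constant, $u_\tau$ is then the cartoon of $f+v$, where $v$ has mean zero and $\|v\|_\infty\le2/n$. Its gradient $\nabla u_\tau$ vanishes almost everywhere.

### 5.3 The color OSV and TV-L1 models

In these two models the subgradient stays bounded in $L^p$, and the exceptional set disappears.

**Corollary 5.5.** *Let $d=2$ and fix $\lambda>0$. Assume one of the following.*

- *$u_n$ and $u_0$ are the OSV cartoons of $f+v_n$ and $f$, where $f,v_n\in L^2$ and $\|v_n\|_G\to0$.*
- *The $u_n$ are TV-L1 minimizers for arbitrary data in $L^2$, and $u_n\to u_0$ in $L^1$.*

*Let $K\subset\Omega_2(u_0)$ be compact. Then $u_n$ is $C^1$ near $K$ for large $n$, and $\nabla u_n\to\nabla u_0$ uniformly on $K$.*

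**Proof:** In the OSV case, $\|v_n\|_{H^{-1}}\le C\|v_n\|_G$. The solution map is nonexpansive in $H^{-1}$, and $TV(u_n)$ is bounded by comparison with a constant. So $u_n\to u_0$ in $L^1$, and $\operatorname{div}z_n$ is bounded in $H^1\subset L^4$. In the TV-L1 case, $|\operatorname{div}z_n|\le\lambda$.

In both cases, fix $t>0$ and rescale around each point of $K$ by a small fixed radius, as in case (b) of Theorem 5.3. Proposition 4.2(ii) applies for large $n$, with $p=4$, $\mu=0$ and $g=0$. Since $t$ is arbitrary, the conclusion follows. ■

## References

[1] R. Acar and C. Vogel. Analysis of bounded variation penalty methods for ill-posed problems. *Inverse Problems*, 10, 1994.

[2] G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A*, 123, 1993.

[3] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

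[4] G. Anzellotti. Pairings between measures and bounded functions and compensated compactness. *Ann. Mat. Pura Appl.*, 135, 1983.

[5] G. Anzellotti and M. Giaquinta. Convex functionals and partial regularity. *Arch. Rational Mech. Anal.*, 102, 1988.

[6] H. Berestycki, L. Caffarelli, and L. Nirenberg. Further qualitative properties for elliptic equations in unbounded domains. *Ann. Scuola Norm. Sup. Pisa*, 25, 1997.

[7] K. Bredies, J. A. Iglesias, and D. Walter. On extremal points for some vectorial total variation seminorms. arXiv:2404.12831.

[8] X. Bresson and T. Chan. Fast dual minimization of the vectorial total variation norm and applications to color image processing. *Inverse Probl. Imaging*, 2, 2008.

[9] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20, 2004.

[10] V. Caselles, A. Chambolle, and M. Novaga. Regularity for solutions of the total variation denoising problem. *Rev. Mat. Iberoam.*, 27, 2011.

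[11] A. Chambolle, V. Duval, G. Peyré, and C. Poon. Geometric properties of solutions to the total variation denoising problem. *Inverse Problems*, 33, 2017.

[12] A. Chambolle and M. Łasica. Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900.

[13] G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.*, 184, 2016.

[14] V. Duval, J.-F. Aujol, and L. Vese. Mathematical modeling of textures: application to color image decomposition with a projected gradient algorithm. *J. Math. Imaging Vision*, 37:232–248, 2010. Numbering as in hal-00292898v1.

[15] L. Giacomelli, M. Łasica, and S. Moll. Regular 1-harmonic flow. arXiv:1711.07460.

[16] M. Giaquinta and L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. Edizioni della Normale, 2012.

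[17] F. Gmeineder and J. Kristensen. Partial regularity for BV minimizers. *Arch. Ration. Mech. Anal.*, 232, 2019.

[18] K. Jalalzai. Some remarks on the staircasing phenomenon in total variation-based image denoising. *J. Math. Imaging Vision*, 54, 2016.

[19] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 14, 1961.

[20] Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*. American Mathematical Society, 2001.

[21] C. B. Morrey. *Multiple Integrals in the Calculus of Variations*. Springer, 1966.

[22] M. Nikolova. Local strong homogeneity of a regularized estimator. *SIAM J. Appl. Math.*, 61, 2000.

[23] S. Osher, A. Solé, and L. Vese. Image decomposition and restoration using total variation minimization and the $H^{-1}$ norm. *Multiscale Model. Simul.*, 1, 2003.

[24] A. Porretta. On the regularity of the total variation minimizers. arXiv:1909.01695.

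[25] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60, 1992.

[26] F. Santambrogio and V. Vespri. Continuity in two dimensions for a very degenerate elliptic equation. *Nonlinear Anal.*, 73, 2010.

[27] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
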